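# A Square-Root Law for the Benefit of Time-Varying Control Scheduling in Induction Networks

Claude

*Autonomous unpublished manuscript*

**Nozari, Pasqualetti, and Cortés observed numerically that time-varying control schedules (TVCS) gain little over time-invariant ones (TICS) in induction networks, which are obtained by sampling stable continuous-time dynamics with nonnegative couplings. We determine, up to absolute constants, the largest gain possible in these networks when controllability is measured by the trace of the Gramian. For $n$ nodes, $m$ inputs, horizon $K$, and normalized sampling time $\gamma\le1$, the largest ratio between optimal TVCS and optimal TICS has order $\min\{n/m,\,1+\sqrt{n\log(1+\gamma K/n)}\}$. The gain is therefore unbounded, but a single input needs a horizon exponential in $n$ to gain a factor of order $n$. Directed chains attain the bound. That no other topology does better follows from an inequality limiting how sharply the response of a stable positive system can peak, in which all time scales share a budget of order $n$.**

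## 1 Introduction

An actuator that can move between the nodes of a network is more expensive than a fixed one, so it is important to know how much the movement can gain. Algorithms for designing time-varying schedules are available [3, 4], and the optimal continuous-time schedule for the trace of the Gramian is known explicitly [5]; see [6] for a recent survey. The comparison with fixed actuators was taken up by Nozari, Pasqualetti, and Cortés [1, 2]. They showed that the trace-optimal schedule follows the node of largest *$2k$-communicability*, and gave conditions under which this node does or does not change with $k$.

The size of the gain is studied numerically in [1], where it is found to depend strongly on how the dynamics are built from the connectivity. With the *transmission* method, real networks gain up to 34.6%. With the *induction* method, they gain at most 8.8% and usually nothing. This leaves open whether the induction method imposes a real limit on TVCS. To our knowledge, the only general bound available for a single input is the trivial ratio $\min\{n,K\}$.

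In this paper, we show that there is such a limit and find its order in all parameters. A large gain requires different nodes to produce short response pulses at different times. A signal that crosses $n$ identical first-order stages in time $t$ spreads over a time $t/\sqrt n$, so one chain separates about $\sqrt n$ pulses. Dividing the nodes among $L$ time scales gives $\sqrt{nL}$ pulses, and this is our construction. The main difficulty is to show that feedback cannot do better. Feedback does create sharper pulses: the $r$th passage around a uniform cycle of $n$ nodes has relative width $1/\sqrt{rn}$. We prove that such sharp pulses must be accompanied by enough energy at other times, which a fixed actuator also collects.

The closest earlier results concern Markov chains. Aldous and Shepp [7] proved that the uniform chain minimizes the coefficient of variation of an absorption time. Norris, Peres, and Zhai [8] used loop erasure to bound hitting probabilities of reversible chains by $O(\sqrt n/t)$. Our problem needs a pointwise bound by the $L^2$ norm on a finite window, without reversibility. The general inequality of this kind, due to Borwein and Erdélyi [9], has a factor $n$ and does not improve the trivial bound. For stable positive systems we replace $n$ by $\sqrt{N(\tau)}$, where the numbers $N(\tau)$ sum to $O(n)$ over all dyadic time scales $\tau$. The proof borrows the decomposition of a trajectory into a loop-erased path and Poisson loops [10], and a windowed form of Kingman's inequality $p(s+t)\ge p(s)p(t)$ for return probabilities [11].

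## 2 Notation and Preliminaries

The node set is $\mathcal N=\{1,\dots,n\}$, the identity matrix is $\mathbb I$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|y\|_V$ for the $L^2$ norm of a function on an interval $V$. Functions of time vanish at negative times, $*$ is convolution, and a hat denotes the Laplace transform. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide absolute constants only. A number is *dyadic* if it is an integer power of $2$.

### 2.1 Metzler matrices and Markov chains

A matrix is Metzler if its off-diagonal entries are nonnegative. If $Q$ is Metzler and Hurwitz, then $v=-Q^{-1}\mathbf 1$ is positive and $\operatorname{diag}(v)^{-1}Q\operatorname{diag}(v)$ has negative row sums. This similarity rescales each entry of $e^{tQ}$ by a positive constant and preserves the diagonal. When studying one entry, we may therefore assume that $P(t)=e^{tQ}$ is the transition matrix of a killed Markov chain $X$.

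For $S\subseteq\mathcal N$, let $Q_S$ be the principal submatrix on $S$, and let $P^S(t)$ be $e^{tQ_S}$ padded with zeros. Define
$$U_j(x)=\int_0^xP_{jj}(s)\,ds .$$
By the strong Markov property, the expected time spent at $j$ during any interval of length $x$ is at most $U_j(x)$. In particular, $U_j(2x)\le2U_j(x)\le 2x$.

### 2.2 Poisson sums and log-concave densities

The *Poisson sum with intensity $\Lambda$* is the sum $Y$ of the points of a Poisson process on $(0,\infty)$ with intensity $\Lambda$, where $\int s\,d\Lambda<\infty$. We use the following standard facts.

**Laplace transform and Mecke's formula [12]:** We have $\mathbb E e^{-\zeta Y}=\exp(-\int(1-e^{-\zeta s})\,d\Lambda)$. If $Y_V$ is the sum of the points lying in $V$, then $\mathbb E[Y_V;\,Y\in I]=\int_Vs\,\mathbb P(Y+s\in I)\,\Lambda(ds)$.

**Berry–Esseen inequality [13]:** If $\Lambda$ is finite, nonzero, and supported in $(0,\delta]$, then $Y$ has variance $v^2=\int s^2d\Lambda$. On every interval, its law differs by $O(\delta/v)$ from the normal law with the same mean and variance.

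**Log-concavity [14]:** A sum of independent exponential variables has a log-concave density, and a log-concave density with standard deviation $s$ is at most $1/s$.

## 3 Problem Statement: The Largest Benefit of TVCS Under the Induction Method

Consider the dynamics
$$x(k+1)=Ax(k)+\sum_{i\in S_k}e_iu_i(k),\qquad k\in\{0,\dots,K-1\},$$
where each $S_k\subseteq\mathcal N$ has $m$ elements. TICS requires all the $S_k$ to be equal, while TVCS does not. The $2k$-communicability of node $i$ is $R_i(k)=\|A^ke_i\|^2$, and we set $R_S=\sum_{i\in S}R_i$. The trace of the controllability Gramian is $\sum_kR_{S_{K-1-k}}(k)$. Hence the relative advantage $\chi$ of optimal TVCS over optimal TICS, as defined in [1], satisfies
$$1+\chi=\frac{\sum_{k=0}^{K-1}\max_{|S|=m}R_S(k)}{\max_{|S|=m}\sum_{k=0}^{K-1}R_S(k)}\le\min\Big\{\frac nm,\,K\Big\}.\tag{1}$$

For $m=1$ and $n,K\ge2$, this bound is almost attained by nonnegative matrices. Take the chain $n\to\dots\to1$ with unit weights, except for weight $c$ on the last edge. Then $R_j(j-1)=c^2$ for $j\ge2$ and all other values are at most $1$, so $1+\chi\to\min\{n,K\}-1$ as $c\to\infty$. We ask what happens in the following class, introduced in [1, Appendix A].

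**Definition 3.1. *(Induction networks).*** An induction network with parameter $\gamma>0$ is a matrix
$$A=e^{(C-\alpha\mathbb I)T_s},\qquad T_s=\frac{\gamma}{\|\alpha\mathbb I+C\|},$$
where $C$ is a nonnegative connectivity matrix (self-loops allowed), $\alpha>0$, and $C-\alpha\mathbb I$ is Hurwitz.

The default value in [1] is $\gamma=0.2$. We assume $\gamma\le1$ throughout.

**Problem 1.** Find the order of $\chi^*(n,m,K,\gamma)$, the supremum of $\chi$ over all induction networks with $n$ nodes and parameter $\gamma$.

It is convenient to pass to continuous time. Put $Q=(C-\alpha\mathbb I)T_s$, $R_i(t)=\|e^{tQ}e_i\|^2$, and $R^*(t)=\max_{|S|=m}R_S(t)$. Since $\alpha\mathbb I+C$ dominates $|C-\alpha\mathbb I|$ entrywise, we have $\|Q\|\le\gamma$ and $|R_i'|\le2\gamma R_i$. Therefore
$$1+\chi\asymp\frac1{\mathcal E}\int_0^KR^*(t)\,dt,\qquad \mathcal E=\max_{|S|=m}\int_0^KR_S(t)\,dt.\tag{2}$$

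## 4 Main Results

We first solve Problem 1 and then present the inequality behind the upper bound.

### 4.1 The Square-Root Law

The following result is proved in Appendix B.

**Theorem 4.1. *(Largest benefit of TVCS in induction networks).*** For all integers $n\ge m\ge1$ and $K\ge1$, and all $0<\gamma\le1$,
$$1+\chi^*(n,m,K,\gamma)\asymp\min\Big\{\frac nm,\ 1+\Phi\Big\},\qquad\Phi=\sqrt{n\log\Big(1+\frac{\gamma K}n\Big)}.\tag{3}$$
The same holds if the supremum is restricted to strongly connected networks. □

For a single input, there are three regimes.

| Horizon | Order of $1+\chi^*$ |
|---|---|
| $1\le\gamma K\le2n$ | $\sqrt{\gamma K}$ |
| $2n\le\gamma K\le ne^n$ | $\sqrt{n\log(\gamma K/n)}$ |
| $\gamma K\ge ne^n$ | $n$ |

An unrestricted network can gain a factor of order $n$ at horizon $K=n$. An induction network gains $O(\sqrt n)$ at that horizon, and reaches order $n$ only when $\gamma K$ is exponential in $n$. Additional inputs do not change the order of the largest gain until $m$ exceeds $n/(1+\Phi)$.

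### 4.2 How Sharply $2k$-Communicability Can Peak

The next result, proved in Appendix A, makes no assumption of symmetry, diagonalizability, or connectivity.

**Theorem 4.2. *(Peak bound with a budget shared across scales).*** Let $Q\in\mathbb R^{n\times n}$ be Metzler and Hurwitz, and let $\kappa=\max_j|Q_{jj}|$. There are numbers $N(\tau)$ such that, for all $\tau>0$,
$$0\le N(\tau)\le\min\{n,\kappa\tau\},\qquad\sum_{l\in\mathbb Z}N(2^l\tau)\le6n,\tag{4}$$
and the following holds. If $y$ is any entry of $t\mapsto e^{tQ}$ and $t\in(\tau/4,\tau)$, then
$$y(t)^2\lesssim\Big(\frac1D+\frac{\sqrt{N(\tau)}}{\tau^{1/4}D^{3/4}}\Big)\int_{\tau/4}^\tau y(s)^2ds,\qquad D=\min\{t-\tau/4,\ \tau-t\}.\tag{5}$$
□

Summing over entries shows that (5) also holds with $R_S$ in place of $y^2$. Away from the ends of the window, it says that a pulse at time scale $\tau$ has effective duration at least of order $\tau/(1+\sqrt{N(\tau)})$. One may read $N(\tau)$ as the number of nodes devoted to keeping time at scale $\tau$.

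The sum in (4) is essential. Using only $N(\tau)\le n$ on each of $L$ scales would give $L\sqrt n$ instead of $\sqrt{nL}$. It also matters that (5) uses no values beyond time $\tau$, since a stable network can have a very large transient after the control horizon.

## 5 Case Study: TVCS in Directed Chain Networks

Here, we construct the networks that attain (3). Fix integers $q\ge12$ and $L\ge1$, and put $B=Lq^2$. The *graded chain* has nodes $2B\to\dots\to1$. Node $j$ has a time constant $\theta_j$ and a gain $c_j$, chosen as follows.

- Nodes $j\le B$ form an amplifier, with $\theta_j=1$ and $c_j=2^j$.
- The other nodes form consecutive blocks $k=0,\dots,L-1$ of $q^2$ nodes each, in increasing order of $j$. In block $k$, $\theta_j=\sqrt L\,2^k$ and $c_j=2^{B+k/2}$.

Define
$$M_{jj}=-\frac1{\theta_j},\qquad M_{j-1,j}=\frac{c_j}{c_{j-1}\theta_j},$$
with all other entries zero. For $n\ge2B$, take $\lfloor n/(2B)\rfloor$ disjoint copies and fill up with isolated nodes having $M_{jj}=-1$. Then $M$ is Hurwitz and $C=M+\mathbb I$ is nonnegative, so $(C,\alpha)=(M+\mathbb I,1)$ defines an induction network.

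An impulse in a block reaches node $1$ as a pulse of relative width about $1/q$, and the gains give all these pulses comparable energy. A moving actuator can collect about $q$ pulses from each block, whereas a fixed actuator collects one pulse in total. Appendix B proves the following estimate.

**Proposition 5.1. *(Benefit of TVCS in graded chains).*** If $n\ge2B$, $\gamma\le1$, and $\gamma K\ge8B\,2^L$, this network has $1+\chi\gtrsim\min\{n/m,\sqrt{BL}\}$ for every $m\le n$. □

**Example 5.2. *(Induction can benefit when transmission does not).*** Take $L=1$, $n=2q^2$, $m=1$, and $\gamma K\ge8n$. Then $C$ is a single directed path with weights $1$ and $2$ and no self-loops. The induction method gives $1+\chi\gtrsim\sqrt n$. The transmission method of [1] divides each nonzero column of $C$ by its sum, which produces the unweighted path. There node $n$ maximizes $R_i(k)$ for all $k$, so $\chi=0$. Thus the ordering of the two methods seen on average in [1] can be reversed by an unbounded factor on the same connectivity. □

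## 6 Conclusions and Discussion

We found the order of the largest benefit of TVCS in induction networks, uniformly in the size, the number of inputs, the horizon, and $\gamma\le1$. The small benefits reported in [1] do not extend to a constant bound for this class. The induction method does, however, impose a square-root limit that general nonnegative networks do not obey. Feedback improves on unions of chains with self-loops by at most a constant factor.

Our results concern the trace of the Gramian and say nothing about its determinant or smallest eigenvalue. We have not optimized the constants in (3). The case of coarse sampling, $\gamma\gg1$, also remains open, because the comparison (2) is then no longer uniform.

# Appendix

## A Additional Lemmas and Proof of Theorem 4.2

We use the Markov normalization of Section 2.1 and fix an entry $y=P_{ab}$. Let $F_j=P_{aj}*P_{jb}$. Thus $F_j(t)$ is the expectation, starting from $a$, of the time spent at $j$ during $[0,t]$ multiplied by the indicator of $\{X_t=b\}$. In particular,
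$$\sum_jF_j(t)=t\,y(t).\tag{6}$$

Lemma A.1 shows that repeated visits to nodes force $y$ to have large energy. Lemma A.2 writes $y$ as a mixture of Poisson sums, and Lemma A.3 shows that Poisson points of intermediate size make such a sum locally flat. Lemma A.4 combines these facts at one resolution, and Lemma A.5 provides the budget.

**Lemma A.1. *(Repeated visits force energy).*** Let $0<h\le d\le\tau$, and let $I\subseteq[0,\tau]$ be a closed interval of length $h$. If $0\le\beta_j\le U_j(h)$ and $\beta=\sum_j\beta_j$, then
$$\sum_j\frac{\beta_j}{U_j(h)}\int_IF_j\le8\tau\sqrt{\frac{h\beta}d}\;\|y\|_V,\qquad V=I+[-2d,2d].$$

*Proof.* Fix $u\ge0$. For $t\ge u$, let $E_t^S$ be the event that $X_t=b$ and $X$ stays in $S$ during $[u,t]$. For $t<u$, let it be empty. Let $\ell_j(t)$ be the time spent at $j$ during $[u,u+d]\cap[0,t]$, and set
$$\lambda_j(S)=\int_I\mathbb E_a[\ell_j(t);E_t^S]\,dt,\qquad Z(S)=\sum_j\frac{\beta_j}{U_j(h)}\lambda_j(S).$$
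For $j\in S$, put $g(t)=\mathbb P_a(E_t^S)-\mathbb P_a(E_t^{S\setminus\{j\}})\ge0$. We claim that
$$Z(S)-Z(S\setminus\{j\})\le d\int_Ig,\qquad\frac{\lambda_j(S)}{U_j(h)}\int_Ig\le4h\|g\|_V^2.\tag{7}$$

The first inequality holds because $\sum_i\ell_i(t)\le d$. For the second, let $p=P^S_{jj}$. Splitting at the first visit to $j$ from time $u$ onward gives $g=\mu_1*P^S_{jb}$ for a nonnegative measure $\mu_1$. All time counted by $\ell_j$ lies within $d$ of that visit, so
$$\lambda_j(S)\le\int_0^dp(s)\Big(\int_{I-s}g\Big)ds.\tag{8}$$
Splitting at the last visit to $j$ gives $P^S_{jb}=p*\mu_2$. Here $\mu_2$ is the unit mass at $0$ if $b=j$, and otherwise has density $\sum_{i\in S\setminus\{j\}}Q_{ji}P^{S\setminus\{j\}}_{ib}$. Hence $g$ is a nonnegative mixture of translates of $p$.

For any interval $W\subseteq[0,\infty)$, we have
$$\int_Ig\cdot\int_Wp\le U_j(h)\int_{I+W}g.\tag{9}$$
By linearity, it suffices to check this for $g=p$ and an arbitrary translate of $I$. Start the chain at $j$, kill it on leaving $S$, and let $\rho$ be the probability that it is at $j$ at some time in $I$. The strong Markov property at the first such time gives $\int_Ip\le\rho\,U_j(h)$ and $\int_{I+W}p\ge\rho\int_Wp$. This proves (9).

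Let $W_k=[kh,(k+1)h]$ for $0\le k<\lceil d/h\rceil$. By (8) and (9),
$$\frac{\lambda_j(S)}{U_j(h)}\int_Ig\le\sum_k\int_{I+W_k}g\cdot\int_{I-W_k}g.$$
Each of the families $\{I+W_k\}$ and $\{I-W_k\}$ consists of intervals of length $2h$ in $V$ and covers almost every point at most twice. The Cauchy–Schwarz inequality now gives the second part of (7).

Let $Z_0=Z(\mathcal N)$ and suppose $Z_0>0$. Start from $S=\mathcal N$. While $Z(S)>Z_0/2$, some $j\in S$ has $\lambda_j(S)/U_j(h)\ge Z_0/(2\beta)$, and we remove it. The process ends because $Z(\emptyset)=0$. The functions $g$ from the successive steps are nonnegative and sum to at most $y$. By the first part of (7), their integrals over $I$ sum to at least $Z_0/(2d)$. By the second part,
$$\frac{Z_0}{2\beta}\cdot\frac{Z_0}{2d}\le4h\sum\|g\|_V^2\le4h\|y\|_V^2 .$$
So $Z_0\le4\sqrt{h\beta d}\,\|y\|_V$. Summing over the at most $2\tau/d$ values $u=0,d,2d,\dots$ below $\tau$ proves the lemma. □

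The next lemma is the analytic form of cutting a trajectory at Poisson times of rate $1/h$ and erasing the loops of each piece.

**Lemma A.2. *(Poisson decomposition).*** For each $h>0$ there are nonnegative functions $g_\Gamma$ and $\varphi_{\Gamma,j}$, with $\Gamma$ in a countable set, such that the following hold with $\varphi_\Gamma=\sum_j\varphi_{\Gamma,j}$. Relations between functions hold almost everywhere.

1. $y=\sum_\Gamma g_\Gamma$, and $g_\Gamma$ is a positive multiple of the density of the Poisson sum with intensity $\varphi_\Gamma(s)\,ds/s$.
2. $\sum_\Gamma g_\Gamma*\varphi_{\Gamma,j}=F_j$.
3. $\int_0^\eta\varphi_{\Gamma,j}\le e\,\frac{U_j(\eta)}{U_j(h)}\int_0^{2h}\varphi_{\Gamma,j}$ for $0<\eta\le h$.
4. $\sum_\Gamma\big(g_\Gamma*(\varphi_\Gamma1_{(\delta,\infty)})\big)(t)\le\frac{2h}\delta\,t\,y(t)$ for $\delta>0$.

*Proof.* Let $z=1/h$ and $G=((z+\zeta)\mathbb I-Q)^{-1}$ for $\zeta\ge0$. Then $G^{r+1}$ is the Laplace transform of $e^{-zt}P(t)\,t^r/r!$, so $\sum_{r\ge0}z^rG^{r+1}=\hat P$.

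Let $\pi$ be a simple directed path, possibly a single node, along positive off-diagonal entries of $Q$. Let $\operatorname{wt}(\pi)$ be the product of these entries and $\pi^c$ the set of nodes not on $\pi$. Define
$$\hat g_\pi(\zeta)=\operatorname{wt}(\pi)\frac{\det((z+\zeta)\mathbb I-Q_{\pi^c})}{\det((z+\zeta)\mathbb I-Q)},\qquad\varphi_{\pi,j}(s)=e^{-zs}\big(P_{jj}(s)-P^{\pi^c}_{jj}(s)\big)\ge0,$$
and $\varphi_\pi=\sum_j\varphi_{\pi,j}$. By Cramer's rule, $G_{ii'}$ is the sum of $\hat g_\pi$ over the paths from $i$ to $i'$. Differentiating the determinants gives
$$\frac{\partial\log\hat g_\pi}{\partial Q_{jj}}=\hat\varphi_{\pi,j},\qquad-\frac{\partial\log\hat g_\pi}{\partial\zeta}=\hat\varphi_\pi.\tag{10}$$
Integrating the second identity shows that $\hat g_\pi(\zeta)/\hat g_\pi(0)$ is the transform of the Poisson sum with intensity $\varphi_\pi(s)\,ds/s$. Since $\hat g_\pi$ is a strictly proper rational function, it is the transform of a function $g_\pi\ge0$.

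Let $\Gamma=(\pi_0,\dots,\pi_r)$, $r\ge0$, range over sequences of such paths in which $\pi_0$ starts at $a$, $\pi_r$ ends at $b$, and each path starts where the previous one ends. Set
$$g_\Gamma=z^rg_{\pi_0}*\dots*g_{\pi_r},\qquad\varphi_{\Gamma,j}=\sum_{i=0}^r\varphi_{\pi_i,j}.$$
Item 1 follows from $\sum_rz^rG^{r+1}=\hat P$.

By (10), the sum of $\hat g_\pi\hat\varphi_{\pi,j}$ over the paths from $i$ to $i'$ is $\partial G_{ii'}/\partial Q_{jj}=G_{ij}G_{ji'}$. Hence
$$\sum_\Gamma\hat g_\Gamma\hat\varphi_{\Gamma,j}=\sum_{r,r'\ge0}z^{r+r'}(G^{r+1})_{aj}(G^{r'+1})_{jb}=\hat P_{aj}\hat P_{jb},$$
which is item 2.

Next, $e^{zs}\varphi_{\pi,j}(s)$ is the probability that the chain started at $j$ is at $j$ at time $s$ and has visited $\pi$. Splitting at the first time when both conditions hold gives $\varphi_{\pi,j}=\mu*(e^{-z\,\cdot}P_{jj})$ for a nonnegative measure $\mu$ on $[0,\infty)$. Therefore
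$$\int_0^\eta\varphi_{\pi,j}\le\mu([0,\eta])\,U_j(\eta),\qquad\int_0^{2h}\varphi_{\pi,j}\ge\mu([0,\eta])\,U_j(h)/e .$$
Summing over the paths of $\Gamma$ gives item 3.

Finally, (10) gives $(g_\pi*\varphi_\pi)(s)=s\,g_\pi(s)$. The function $g_\pi*(\varphi_\pi1_{(\delta,\infty)})$ vanishes for $s\le\delta$, so it is at most $s^2g_\pi(s)/\delta$. Summed over paths with given endpoints, this bound has matrix transform $2G^3/\delta$. The left side of item 4 is thus at most the function with transform $\frac2\delta\sum_r(r+1)z^r(G^{r+3})_{ab}$, namely
$$\frac2\delta\,y(t)\,e^{-zt}\sum_{r\ge0}\frac{(r+1)z^rt^{r+2}}{(r+2)!}\le\frac{2t}{z\delta}\,y(t).\qquad\square$$

**Lemma A.3. *(Local flatness of Poisson sums).*** There is an absolute $\epsilon_0\in(0,1/2]$ with the following property. Let $0<\epsilon\le\epsilon_0$, $w>0$, $\delta=\epsilon w$, $\sigma=w/\epsilon$, and $0<\eta\le\delta$. Let $Y$ be a Poisson sum with finite intensity supported in $[\eta,\delta]$. For $x\ge\sigma^2/\eta$, put $I=[x-w,x+w]$ and $I'=[x-w/2,x+w/2]$. Then
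$$|2\mathbb P(Y\in I')-\mathbb P(Y\in I)|\lesssim\epsilon\,\big(\mathbb P(Y\in I-\sigma)+\mathbb P(Y\in I+\sigma)\big).$$

*Proof.* If the intensity $\Lambda$ is zero, the left side vanishes because $x>w$. Otherwise choose $\lambda\in\mathbb R$ with $\int se^{-\lambda s}d\Lambda=x$. The Poisson sum with intensity $e^{-\lambda s}\Lambda(ds)$ has mean $x$ and variance $v^2\ge\eta x\ge\sigma^2$. Let $\mu$ be its law multiplied by $\sqrt{2\pi}\,v$. The law of $Y$ is then $c\,e^{\lambda(s-x)}\mu(ds)$ for some $c>0$.

By the Berry–Esseen inequality, $\mu(V)=\int_Ve^{-(s-x)^2/(2v^2)}ds+O(\epsilon w)$ for every interval $V$. For small $\epsilon_0$, this gives
$$\mu(I)=2w+O(\epsilon w),\qquad\mu(I')=w+O(\epsilon w),\qquad\mu(I\pm\sigma)\ge w.$$
The left side of the claim is therefore $\lesssim cw(\epsilon+e^{|\lambda|w}-1)$. By convexity of the exponential, this is $\lesssim\epsilon\,cw\,e^{|\lambda|(\sigma-w)}$. One of the two probabilities on the right is at least $cw\,e^{|\lambda|(\sigma-w)}$. □

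For dyadic $\eta$ and dyadic $\epsilon<1$, define
$$\beta_j(\eta,\epsilon)=\max\{0,\ U_j(\eta)-2\epsilon\,U_j(\eta/\epsilon)\},\qquad\beta(\eta,\epsilon)=\sum_j\beta_j(\eta,\epsilon).$$
Let $J=[\tau/4,\tau]$, and let $\bar y_t(w)$ be the average of $y$ over $[t-w,t+w]$.

**Lemma A.4. *(One resolution).*** Suppose $[t-3d,t+3d]\subseteq J$ and $y\le H$ on $[t-d,t+d]$. Let $\epsilon\le\epsilon_0$ be dyadic and $0<w\le\epsilon^5d/32$. Let $\eta$ be the dyadic number with $16w^2\le\eta\,\epsilon^2\tau<32w^2$. Then
$$|\bar y_t(w/2)-\bar y_t(w)|\lesssim\epsilon H+\sqrt{\frac{\beta(\eta,\epsilon)}{\epsilon^2wd}}\;\|y\|_J.$$

*Proof.* Put $h=\epsilon^2w$, $\delta=\epsilon w$, and $\sigma=w/\epsilon$. The hypotheses give
$$\eta/\epsilon\le h,\qquad\sigma+w\le d,\qquad\sigma^2/\eta\le\tau/16\le t/4.$$
Let $I'$, $I$, and $I''$ be the closed intervals centered at $t$ with radii $w/2$, $w$, and $2w$.

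Apply Lemma A.2, and mix the Poisson processes of item 1 with weights $\int g_\Gamma$. This gives a finite measure $\mathbb M$ under which the sum $Y$ of the points has density $y$. We write $\mathbb M[\,\cdot\,;E]$ for its integral over an event $E$. Split $Y=Y_1+Y_2+Y_3$ according to whether the points lie in $(0,\eta)$, $[\eta,\delta]$, or $(\delta,\infty)$. Given $\Gamma$, the three sums are independent. We must estimate
$$2w\big(\bar y_t(w/2)-\bar y_t(w)\big)=2\mathbb M(Y\in I')-\mathbb M(Y\in I).\tag{11}$$

On the event $Y_1+Y_3\le3t/4$, condition on $(\Gamma,Y_1,Y_3)$ and apply Lemma A.3 to $Y_2$ with $x=t-Y_1-Y_3\ge t/4$. The contribution to (11) has absolute value
$$\lesssim\epsilon\Big(\int_{I-\sigma}y+\int_{I+\sigma}y\Big)\lesssim\epsilon wH.$$
Since $|2\cdot1_{I'}-1_I|\le1_I$, the contribution of the complementary event has absolute value at most
$$\frac4{3t}\big(\mathbb M[Y_1;Y\in I]+\mathbb M[Y_3;Y\in I]\big).\tag{12}$$

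By Mecke's formula and item 4,
$$\mathbb M[Y_3;Y\in I]\le2\epsilon\int_Is\,y(s)\,ds\lesssim\epsilon\tau wH.$$
For $Y_1$, let $I^-=I+[-h,0]$, so that $I^-+[0,2h]\subseteq I''$. Mecke's formula and items 3 and 2 give
$$\mathbb M[Y_1;Y\in I]\le\sum_{\Gamma,j}\int_0^\eta\varphi_{\Gamma,j}\cdot\int_{I^-}g_\Gamma\le e\sum_j\frac{U_j(\eta)}{U_j(h)}\int_{I''}F_j.$$
Now use $U_j(\eta)\le\beta_j(\eta,\epsilon)+2\epsilon U_j(h)$. By (6), the second summand contributes $\lesssim\epsilon\tau wH$. For the first, divide $I''$ into $4w/h$ intervals of length $h$. Lemma A.1 applies to each of them because $\beta_j(\eta,\epsilon)\le U_j(h)$, and $I''+[-2d,2d]\subseteq J$. Their total contribution is $\lesssim w\tau\sqrt{\beta(\eta,\epsilon)/(hd)}\,\|y\|_J$.

Substitute these bounds into (12), use $t\ge\tau/4$, and divide by $2w$. □

**Lemma A.5. *(The budget).*** There are numbers $N(\tau)$ satisfying (4) such that, with $\bar N=1+N(\tau)$,
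$$\beta(\eta,\epsilon)\le5\tau\,(\bar N\eta/\tau)^{2/3}\qquad\text{whenever }\bar N\eta/\tau\le\epsilon .$$

*Proof.* For dyadic $x$, let
$$\nu(x)=\sum_j\Big(\frac{U_j(x)}x-\frac{U_j(2x)}{2x}\Big)\ge0 .$$
The sum over $x$ telescopes, so $\sum_x\nu(x)\le n$. Define
$$N^*(\tau)=\sup_{x\text{ dyadic}}\min\big\{\tau/x,\ \nu(x)^{3/2}(x/\tau)^{1/2}\big\},\qquad N(\tau)=\min\{N^*(\tau),\kappa\tau\}.$$
When $\nu(x)>0$, the minimum inside the supremum equals $\nu(x)\min\{r,r^{-1/2}\}$ with $r=\tau/(x\nu(x))$. It is at most $\nu(x)$, and its sum over the scales $2^l\tau$ is at most $6\nu(x)$. This proves (4).

Suppose $\bar N\eta/\tau\le\epsilon$. If $N(\tau)=\kappa\tau$, then $\kappa\eta/\epsilon\le1$. Since $P_{jj}(s)\ge e^{-\kappa s}$, we get $2\epsilon U_j(\eta/\epsilon)\ge\eta\ge U_j(\eta)$, and so $\beta(\eta,\epsilon)=0$.

Otherwise $N^*(\tau)\le\bar N$. Every dyadic $x<\eta/\epsilon$ has $\tau/x>\bar N$, so the definition of $N^*$ forces $\nu(x)\le\bar N^{2/3}(\tau/x)^{1/3}$. Each difference $U_j(\eta)-\epsilon U_j(\eta/\epsilon)$ is nonnegative and at least $\beta_j(\eta,\epsilon)$. Hence
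$$\beta(\eta,\epsilon)\le\eta\sum_{\substack{x\text{ dyadic}\\ \eta\le x<\eta/\epsilon}}\nu(x)\le5\eta\,\bar N^{2/3}(\tau/\eta)^{1/3}.\qquad\square$$

**Proof of Theorem 4.2.** Take $N(\tau)$ from Lemma A.5. For $s\in J$, let $d(s)$ be one third of the distance from $s$ to the nearer endpoint of $J$, and put
$$\omega(s)=\min\big\{d(s),\ \tau^{1/4}d(s)^{3/4}\bar N^{-1/2}\big\}.$$
It suffices to prove $\omega y^2\lesssim\|y\|_J^2$ on $J$. Let $t$ maximize $\omega y^2$, assume the maximum is positive, and abbreviate $d=d(t)$ and $\omega=\omega(t)$. On $[t-d,t+d]$ we have $\omega(s)\ge\frac23\omega$, so $y\le H:=2y(t)$ there.

Let $w_k=2^{-k}\omega$ and $\epsilon_k=2^{-\lfloor k/20\rfloor}$, and let $\eta_k$ be the corresponding dyadic number in Lemma A.4. For all $k$ above an absolute constant, we have $\epsilon_k\le\epsilon_0$, $w_k\le\epsilon_k^5d/32$, and
$$\bar N\eta_k/\tau\le32\cdot4^{-k}\epsilon_k^{-2}(d/\tau)^{3/2}\le\epsilon_k.$$
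Lemma A.5 then gives
$$\frac{\beta(\eta_k,\epsilon_k)}{\epsilon_k^2w_kd}\lesssim\frac{2^{-k/3}\epsilon_k^{-10/3}}\omega\le\frac{2^{-k/6}}\omega .$$
By continuity, $\bar y_t(w_k)\to y(t)$. Summing Lemma A.4 over $k\ge k_0$ yields, for an absolute constant $c$,
$$y(t)\le\bar y_t(w_{k_0})+c\,y(t)\sum_{k\ge k_0}\epsilon_k+\frac{c\,\|y\|_J}{\sqrt\omega}.$$
Fix an absolute $k_0$ large enough that $c\sum_{k\ge k_0}\epsilon_k\le1/2$. The Cauchy–Schwarz inequality gives $\bar y_t(w_{k_0})\le\|y\|_J/\sqrt{2w_{k_0}}$. Thus $y(t)\lesssim\|y\|_J/\sqrt\omega$, as required. □

## B Proofs of Proposition 5.1 and Theorem 4.1

**Proof of Proposition 5.1.** The off-diagonal entries of $M$ are at most $2$, with at most one nonzero in each row and column. Hence $\|\mathbb I+C\|\le4$ and $KT_s\ge2B\,2^L$. Rescaling time in (2), we may work with $R_j(t)=\|e^{tM}e_j\|^2$ on $[0,KT_s]$.

Consider one copy of the chain. For $l\le j$, let $\rho_{lj}$ be the density of a sum of independent exponential variables with means $\theta_l,\dots,\theta_j$, and let $s_{lj}$ be its standard deviation. Solving the triangular system gives
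$$(e^{tM})_{lj}=\frac{c_j}{c_l}\,\theta_l\,\rho_{lj}(t).$$
Log-concavity gives $\int\rho_{lj}^2\le1/s_{lj}$. Put $E_0=4^B/\sqrt B$.

*Every node has energy $\lesssim E_0$.* Let $j$ be in block $k$. For $l\le B$ we have $s_{lj}^2\ge(B-l+1)4^{k-1}$. This follows from the amplifier if $k=0$, and from block $k-1$ otherwise. For $B<l\le j$ we use $s_{lj}\ge\theta_l$. Therefore
$$\int_0^\infty R_j\le\sum_{l\le j}\frac{c_j^2\theta_l^2}{c_l^2s_{lj}}\le\sum_{l\le B}\frac{2\cdot4^{B-l}}{\sqrt{B-l+1}}+B\sqrt L\,2^L\lesssim E_0,$$
where the last step uses $L\le B$. For $j\le B$, the integral is at most $\sum_{l\le j}4^{j-l}/\sqrt{j-l+1}\lesssim E_0$. Isolated nodes have energy $1/2$. Hence $\mathcal E\lesssim mE_0$.

*Every block node has energy $\gtrsim E_0$ in a short window.* For $j$ in block $k$, put $t_j=\sum_{l\le j}\theta_l$ and $s_j=s_{1j}$. Then
$$t_j\le B\,2^L,\qquad s_j^2\le2B\,4^k=2q^2\theta_j^2.$$
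The window $W_j=[t_j-2s_j,t_j+2s_j]\cap[0,\infty)$ thus lies in $[0,2B\,2^L]$. Chebyshev's inequality gives $\int_{W_j}\rho_{1j}\ge3/4$. By the Cauchy–Schwarz inequality,
$$\int_{W_j}R_j\ge4^{B-1}2^k\,\frac{(3/4)^2}{4s_j}\gtrsim E_0.$$

*Many windows are disjoint.* Suppose $B<j'\le j-12q$. The last $12q\le q^2$ nodes up to $j$ have time constants at least $\theta_j/2$. So $t_j-t_{j'}\ge6q\theta_j>2s_j+2s_{j'}$, and $W_j\cap W_{j'}=\emptyset$.

Divide the block nodes of each copy into residue classes modulo $12q$. Each class has at least $B/(24q)$ nodes, with pairwise disjoint windows, and there are $\gtrsim qn/B$ classes in all. Choose $m$ of the classes, or all of them if there are fewer. At any time, at most $m$ of their nodes have a window containing that time. Consequently,
$$\int_0^{KT_s}R^*\gtrsim E_0\,\frac Bq\,\min\Big\{m,\frac{qn}B\Big\}.$$
Dividing by $\mathcal E\lesssim mE_0$ and using $B/q=\sqrt{BL}$ completes the proof. □

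**Proof of Theorem 4.1.** *Lower bound.* Let $T=\gamma K/4$ and $x=\min\{n,T\}/4$. If $x<144$, the right side of (3) is bounded, because $\Phi\le\sqrt{\gamma K}$. Any network then suffices. Otherwise, take
$$L=\min\Big\{\Big\lfloor\frac x{144}\Big\rfloor,\Big\lfloor\log_2\frac T{2x}\Big\rfloor\Big\}\ge1,\qquad q=\big\lfloor\sqrt{x/L}\big\rfloor\ge12.$$
Then $x/4\le B\le x$, $2B\le n$, and $2B\,2^L\le T$, so Proposition 5.1 applies.

If $T\le n$, then $BL\gtrsim\gamma K\ge\Phi^2$. If $T>n$, then
$$BL\gtrsim\min\{n^2,\ n\log(2T/n)\}\gtrsim\min\{n^2,\Phi^2\}.$$
In both cases, $1+\chi\gtrsim\min\{n/m,1+\Phi\}$. Adding a sufficiently small positive number to every entry of $C$ makes the network strongly connected, preserves stability, and changes $\chi$ arbitrarily little.

*Upper bound.* By (1), it suffices to prove $1+\chi\lesssim1+\Phi$ when $\Phi<n$. If $\gamma K<4$, then $|R_S'|\le2\gamma R_S$ shows that the ratio in (2) is bounded. Assume now that $\gamma K\ge4$. The same differential inequality gives $R^*\lesssim\gamma\mathcal E$ on $[0,K]$. The intervals $[0,1/\gamma]$ and $[K-1/\gamma,K]$ therefore contribute $O(1)$ to (2).

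Let $\tau_l=2^{-l}K$ for those $l\ge0$ with $\gamma\tau_l\ge1$. There are $\lesssim\log(\gamma K)$ such indices. The rest of $[0,K]$ is covered by $[K/3,K-1/\gamma]$ and the intervals $[\tau_l/3,2\tau_l/3]$ with $l\ge1$. On these intervals, apply (5) with $\tau=\tau_0$ and $\tau=\tau_l$, respectively. The factor in (5) is the same for all entries, so it bounds $R^*(t)/\mathcal E$ up to an absolute constant.

The term $1/D$ integrates to $O(\log(\gamma K))$ on the first interval and to $O(1)$ on each of the others. The second term integrates to $O(\sqrt{N(\tau_l)})$. Hence
$$1+\chi\lesssim\log(\gamma K)+\sum_l\sqrt{N(\tau_l)}.\tag{13}$$

Since $\kappa\le\gamma$, we have $N(\tau_l)\le\gamma\tau_l$. The terms of the sum with $\gamma\tau_l\le n$ therefore total $\lesssim\sqrt{\min\{n,\gamma K\}}\lesssim\Phi$. Terms with $\gamma\tau_l>n$ occur only if $\gamma K>n$, and there are at most $1+\log_2(\gamma K/n)$ of them. By (4) and the Cauchy–Schwarz inequality, they total at most
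$$\sqrt{6n\big(1+\log_2(\gamma K/n)\big)}\lesssim\Phi .$$

It remains to bound the first term of (13). If $\gamma K\le n$, then $\log(\gamma K)\le\sqrt{\gamma K}\lesssim\Phi$. Otherwise $\log(\gamma K)\le\sqrt n+\Phi^2/n\lesssim\Phi$, because $\Phi<n$. This completes the proof. □
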